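# Collusion-Proof Private Recommendation of Network Goods: When It Is Asymptotically Free

Claude

*Autonomous unpublished manuscript*

He and Mu [2014] found the optimal incentive compatible system for recommending a network good when each agent's recommendation, viewed alone, must be $\epsilon$-differentially private. Their guarantee assumes that agents never compare recommendations. We drop this assumption and require the entire profile of recommendations to be $\epsilon$-differentially private. Under their standing assumption on the cost of adoption, the feasibility threshold does not change.

Our main result concerns welfare. Suppose that the cost lies strictly inside the range where the problem is non-trivial at large degrees, and that the benefit function has a positive derivative at the break-even point. If degrees are at most $\Delta$ and any two distinct intersecting neighborhoods differ in at least $m\le\Delta$ agents, we give every agent a fraction $1-O(\sqrt{\log\Delta/m})$ of her He–Mu optimum. The order $\log\Delta$ is sharp: on some regular networks with $m=\Theta(\log\Delta)$, every system loses a polynomial factor. For unrestricted networks and all parameters, we show that randomized response gives exactly the best guarantee that depends only on an agent's degree.

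Additional Key Words and Phrases: differential privacy; collusion; network good; recommender system

## 1. INTRODUCTION

A social recommendation system uses one person's behavior to advise each of her friends. A single private decision therefore enters many messages, and these messages can end up in the same hands:

1. Friends discuss what a platform has suggested to them.
2. One person controls several accounts, all connected to the same target.
3. Users follow their recommendations, so an observer of their purchases sees the recommendations too.

He and Mu [2014] studied the recommendation of a good whose value grows with the number of friends who own it. They determined when private, incentive compatible recommendations are possible, and proved that a noisy cutoff rule is optimal. Their privacy constraint applies to one message at a time, and they justify it by assuming no collusion. When their rule is run independently for each agent, the $d$ friends of a user can together learn about her at privacy level $d\epsilon$.

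The obvious repairs are expensive. Consider a $d$-regular network with distinct neighborhoods, in the range of costs studied below. Giving each message a budget of $\epsilon/d$ makes useful recommendations infeasible for large $d$. Serving a fixed set of agents with disjoint neighborhoods reaches at most a $1/d$ fraction of the population. Basing all recommendations on randomized response loses a factor exponential in $d$.

Is a large loss unavoidable, or can the He–Mu optimum survive when all agents pool their messages? Which feature of the network decides?

### 1.1. Our Contributions

Call a system *collusion-proof* if its whole output is $\epsilon$-differentially private. The term refers to privacy only, and adoption decisions remain individual. Let $W(d)$ be the He–Mu optimal payoff of an agent with $d$ friends. No collusion-proof system can exceed it. We keep He and Mu's assumption that agents would not gain by adopting without information.

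First, the feasibility threshold of He and Mu holds unchanged for collusion-proof systems, on every network and for all agents at once (Proposition 5.1).

Second, we recover their optimal welfare asymptotically on well-separated networks (Proposition 5.3). This requires the regularity condition (R) of Section 3, under which the cost is interior and the benefit function has positive slope at the break-even point. For any network with degrees at most $\Delta$ and any $m\le\Delta$, we construct a collusion-proof, incentive compatible system that gives each agent $i$ at least
$$\Big(1-K\sqrt{\tfrac{\log\Delta}{m}}\Big)\frac{W(d_i)}{T_i(m)}.$$
The constant $K$ does not depend on the network. The number $T_i(m)$ counts the distinct neighborhoods, including her own, that meet hers and differ from it in fewer than $m$ agents. Collusion is thus asymptotically free when neighborhoods differ in $\omega(\log\Delta)$ agents. This covers networks without 4-cycles whose minimum degree is $\omega(\log\Delta)$, and random graphs $G(n,q)$ with $nq(1-q)=\omega(\log n)$. Under (R), even the first-best payoff is exponentially small in the degree, so a multiplicative guarantee is the meaningful one.

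Third, the separation cannot be weakened in order. Under (R), there are $d$-regular networks whose neighborhoods differ in $\Omega(\log d)$ agents, on which every collusion-proof system loses a factor $d^{\Omega(1)}$ of total welfare (Proposition 5.6).

Finally, we solve the worst case over all networks exactly, for every degree and without (R). The best guarantee that depends only on the degree is that of a cutoff rule applied to randomized responses (Proposition 5.7).

## 2. BACKGROUND AND RELATED WORK

### 2.1. Differential Privacy and Information Design

Differential privacy is due to Dwork et al. [2006]. The closest work to ours is He and Mu [2014], whose model we use. Their cutoff rule amounts to thresholding the geometric mechanism, which Ghosh et al. [2012] showed to be universally optimal for a single count. Schmutte and Yoder [2022] prove its optimality for monotone decision problems under a symmetric prior. Their users all care about the same statistic, whereas ours care about many overlapping counts.

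Pan et al. [2024] characterize private Bayesian persuasion through concave hulls, and give algorithms for several receivers under a homogeneity condition. Kearns et al. [2014] obtain recommendations that are private against coalitions in large games. Machanavajjhala et al. [2011] bound the accuracy of social recommendations when the links are private. To our knowledge, no earlier work determines when the He–Mu welfare is attainable under collusion.

### 2.2. Paying Only for Positive Answers

The sparse vector technique [Dwork et al. 2009] exploits the rarity of positive answers to threshold queries. Kaplan et al. [2021] and Cohen and Lyu [2023] refine it so that a record pays only for positive answers that involve it. We share this intuition. Their guarantees, however, use approximate privacy and lose at least constant factors in $\epsilon$. Such a loss would move the feasibility threshold, and we need pure privacy with an overhead of $1+o(1)$.

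### 2.3. Tools

Our system uses randomized response [Warner 1965], random priorities for choosing an independent set [Luby 1986], and the familiar division of a budget between selection and measurement (see, e.g., [Bhaskar et al. 2010]).

The impossibility proofs use random linear codes [Varshamov 1957], the standard device of drawing two independent samples from a posterior, and the pinning argument of Montanari [2008] and Raghavendra and Tan [2012]. Kairouz et al. [2014] prove that randomized response is optimal when each party privatizes its own bit. In Proposition 5.7 it remains optimal in the worst case although the designer sees all the data.

## 3. MODEL

Agents are the vertices of a finite simple graph with no isolated vertex. Agent $i$ has neighborhood $N(i)$ and degree $d_i$. Fix $p,c\in(0,1)$, $\epsilon>0$, and a continuous increasing function $\phi$ with $\phi(0)=0$ and $\phi(1)=1$.

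STAGE I: INITIAL ADOPTION. The adoption bits $\theta_j$ are independent Bernoulli($p$) variables. Write $k_i=\sum_{j\in N(i)}\theta_j$.

STAGE II: RECOMMENDATION. A system $\mathcal A$ maps $\theta$ to a random profile $(\mathcal A^i)_i$ of bits. Adopters ignore their bit. A non-adopter who now adopts receives $u_{d_i}(k_i)$, where $u_d(k)=\phi(k/d)-c$. Otherwise she receives $0$.

(OBJECTIVE) Let $\pi_i=\mathbb E[\mathcal A^i u_{d_i}(k_i)\mid\theta_i=0]$. When recommendations are followed, social welfare is $(1-p)\sum_i\pi_i$.

(CONSTRAINT 1) Incentive compatibility (**IC**) requires $\pi_i\ge0$ and $\mathbb E[(1-\mathcal A^i)u_{d_i}(k_i)\mid\theta_i=0]\le0$ for all $i$.

(CONSTRAINT 2) The system is **collusion-proof** if, for all $\theta,\theta'$ differing in one coordinate and every profile $\chi$,
$$\Pr[\mathcal A(\theta)=\chi]\le e^\epsilon\Pr[\mathcal A(\theta')=\chi].$$
He and Mu impose this inequality only on each $\mathcal A^i$ separately. We call their weaker condition *individual privacy*.

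For a degree $d$, put $w_k=u_d(k)\binom dk p^k(1-p)^{d-k}$. He and Mu's Non-Trivial Cost assumption is
$$\textstyle\sum_k w_k\le0. \tag{NT}$$
Under (NT), the second IC inequality follows from the first. Define
$$\lambda=\frac{pe^\epsilon}{1-p+pe^\epsilon},\qquad \lambda_-=\frac{pe^{-\epsilon}}{1-p+pe^{-\epsilon}},\qquad \bar c(d)=\mathbb E\,\phi\Big(\frac{\mathrm{Bin}(d,\lambda)}{d}\Big).$$
Let $Z_\epsilon$ be integer noise with $\Pr[Z_\epsilon=z]\propto e^{-\epsilon|z|}$, and set
$$F_\epsilon(s)=\Pr[s+Z_\epsilon\ge0]=\begin{cases}e^{\epsilon s}/(1+e^{-\epsilon}),&s\le0,\\ 1-e^{-\epsilon s}/(1+e^\epsilon),&s\ge0.\end{cases}$$
The rule that recommends when $k_i+Z_\epsilon\ge t$ has payoff $V_\epsilon(t)=\sum_kw_kF_\epsilon(k-t)$. We use the following published result.

THEOREM 3.1 ([He and Mu 2014], Propositions 5.1 and 5.4). *Let agent $i$ have a degree $d$ satisfying (NT). Some individually private system that is IC for $i$ recommends to her with positive probability if and only if $c\le\bar c(d)$. The largest $\pi_i$ over individually private systems is*
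$$W(d)=\max\{0,V_\epsilon(0),\dots,V_\epsilon(d)\}.$$

When $W(d)>0$, let $t_d$ be a maximizing cutoff. Our asymptotic results assume
$$\phi(p)<c<\phi(\lambda),\quad\text{and $\phi$ has a positive derivative at } x=\phi^{-1}(c). \tag{R}$$
If $c<\phi(p)$, then (NT) fails for large $d$. If $c>\phi(\lambda)$, then $W(d)=0$ for large $d$. So (R) omits only the endpoints of the relevant range of costs. It also implies (NT) for all large $d$.

Two distinct neighborhoods $S,S'$ are **rivals** if they intersect. Rivals are **$m$-close** if $|S\triangle S'|<m$. Let $T_i(m)$ be one plus the number of distinct neighborhoods that are $m$-close to $N(i)$. The network is **$m$-separated** if $T_i(m)=1$ for all $i$. Agents with identical neighborhoods do not violate separation.

## 4. A TOY EXAMPLE

Take He and Mu's example parameters: $\epsilon=\ln2$, $p=0.2$, $c=0.25$ and $\phi(z)=z$. For $d=2$, the optimal rule recommends with probabilities $\frac13,\frac23,\frac56$ at $k=0,1,2$, and $W(2)=\frac1{40}$.

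Consider the path $1-2-3-4-5$, with $\theta_2=\theta_4=0$. Could correlated recommendations give both agents 2 and 4 this rule in a collusion-proof way?

Move $(\theta_1,\theta_3,\theta_5)$ from $(0,0,1)$ to $(0,1,1)$. The probability of $\mathcal A^2=1$ doubles, which is the most that privacy allows. So every profile with $\mathcal A^2=1$ must double in probability. Likewise the probability of $\mathcal A^4=0$ halves, so every profile with $\mathcal A^4=0$ must halve. The event $\{\mathcal A^2=1,\mathcal A^4=0\}$ therefore has probability zero at $(0,0,1)$, and by privacy at every state. But at $(1,0,0)$ its probability is at least $\frac23-\frac13$.

Thus one shared friend already prevents us from implementing the cutoff rule exactly. Randomized response is collusion-proof here, but yields only $\frac1{75}$. With many friends, a better option appears. It is rare that two rival neighborhoods both justify adoption, so the designer can cheaply identify the promising one and spend nearly the whole budget on it.

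## 5. THEORETICAL RESULTS

Logarithms are natural, and $y_+=\max\{y,0\}$. We use one consequence of Bayes' rule repeatedly. If $y$ is an $\epsilon$-differentially private function of independent Bernoulli($p$) bits, then
$$\Pr[\theta_j=1\mid y,\ \theta_J]\in[\lambda_-,\lambda]\quad\text{for every set of indices }J\not\ni j. \tag{1}$$
Indeed, given all other bits, $y$ multiplies the odds by a factor in $[e^{-\epsilon},e^\epsilon]$. The general case follows by averaging.

Let $U(\mu_1,\dots,\mu_d)$ be the expectation of $u_d$ at a sum of independent Bernoulli($\mu_a$) bits. It is affine, nondecreasing and 1-Lipschitz in each argument. Define
$$R(d)=\mathbb E\,U(\mu_1,\dots,\mu_d)_+,$$
where the $\mu_a$ are independent, take values in $\{\lambda_-,\lambda\}$, and have mean $p$.

PROPOSITION 5.1. *On every network there is a collusion-proof, IC system with $\pi_i=R(d_i)$ for all $i$. It recommends to $i$ with positive probability if and only if $c\le\bar c(d_i)$. Hence, under (NT), the feasibility threshold of Theorem 3.1 is also the threshold for collusion-proof systems.*

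PROOF. Independently for each $j$, draw a report that equals $\theta_j$ with probability $e^\epsilon/(1+e^\epsilon)$ and $1-\theta_j$ otherwise. The vector of reports is $\epsilon$-differentially private. Given the reports, the bits are independent with means $\mu_j\in\{\lambda_-,\lambda\}$, and $\mathbb E\mu_j=p$.

Recommend to $i$ when $U((\mu_j)_{j\in N(i)})\ge0$. This is a cutoff on the number of positive reports. It is a best response to the reports, so it is IC, and it yields $R(d_i)$. The largest value of $U$ is $U(\lambda,\dots,\lambda)=\bar c(d_i)-c$. The last claim follows because collusion-proof systems are individually private. □

We turn to welfare, and assume (R) through Proposition 5.6. The letter $C$ denotes positive constants that depend only on $p,\epsilon,c,\phi$ and may change from line to line. Put
$$\tau=\log\frac{x(1-p)}{p(1-x)},\qquad M=1-p+pe^\tau,\qquad \omega_d=d^{-3/2}M^de^{-\tau xd}.$$
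Since $p<x<\lambda$, we have $0<\tau<\epsilon$ and $M>1$.

The quotient $(\phi(z)-c)/(z-x)$ extends to a positive continuous function on $[0,1]$, so it lies between constants $0<a_1\le a_2$. With $z=k-xd$, it follows that $u_d(k)$ has the sign of $z$ and
$$a_1|z|/d\le|u_d(k)|\le a_2|z|/d. \tag{2}$$
Also, for every $n$,
$$\Pr[\mathrm{Bin}(n,p)=k]=M^ne^{-\tau k}\Pr[\mathrm{Bin}(n,x)=k]\le Cn^{-1/2}M^ne^{-\tau k}. \tag{3}$$

Let $B(d)=\sum_k(w_k)_+$ be the first-best payoff, and let $\eta_0=(\epsilon-\tau)/3$. The next lemma says that the He–Mu optimum is comparable to the first best and is stable under a small cut in the budget.

LEMMA 5.2. *Assume (R). For all large $d$, $W(d)\ge\omega_d/C$. There is a constant $K_0$ such that, for every $d$ satisfying (NT) with $W(d)>0$,*
$$B(d)\le K_0W(d),\qquad V_{\epsilon-\eta}(t_d)\ge(1-K_0\eta)W(d)\quad(0\le\eta\le\eta_0).$$

PROOF. Write $z=k-xd$. By (2) and (3),
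$$|w_k|\le C\omega_d|z|e^{-\tau z}\quad\text{for all }k. \tag{4}$$
By the de Moivre–Laplace local limit theorem, there is $c_1>0$ such that, for each fixed $D$ and all sufficiently large $d$,
$$|w_k|\ge c_1\omega_d|z|e^{-\tau z}\quad\text{whenever }|z|\le D+1. \tag{5}$$
The constant $c_1$ does not depend on $D$. Summing (4) over $z>0$ gives $B(d)\le C\omega_d$.

Consider the cutoff $t=\lceil xd\rceil+D$. By (5), the term $k=t$ contributes at least $\frac12c_1\omega_dDe^{-\tau(D+1)}$ to $V_\epsilon(t)$. For $z<0$ we have $F_\epsilon(k-t)\le e^{-\epsilon(D+|z|)}$. By (4) and $\tau<\epsilon$, the negative terms total at most $C\omega_de^{-\epsilon D}$ in absolute value. Fixing a large $D$ gives $W(d)\ge\omega_d/C$, and hence $B(d)\le CW(d)$, for large $d$.

Next we bound $t_d$ from below. If $t\le k_0:=\lfloor xd\rfloor-D'$, then $F_\epsilon(k_0-t)\ge\frac12$, and (5) gives
$$V_\epsilon(t)\le B(d)-\tfrac12c_1D'\omega_d.$$
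This is negative for a large fixed $D'$. Hence $t_d>xd-D'$ for large $d$.

For $\epsilon'\in[\epsilon-\eta_0,\epsilon]$, differentiation gives
$$\Big|\frac{\partial F_{\epsilon'}(s)}{\partial\epsilon'}\Big|\le(|s|+1)e^{-\epsilon'|s|}\le Ce^{-(\tau+\eta_0)|s|}. \tag{6}$$
For $z<0$ we have $|k-t_d|\ge|z|-D'$. So (4) and (6) yield
$$|V_\epsilon(t_d)-V_{\epsilon-\eta}(t_d)|\le C\eta\,\omega_d\Big(\sum_{z\ge0}ze^{-\tau z}+\sum_{z<0}|z|e^{-\eta_0|z|}\Big)\le C\eta W(d).$$

Finitely many degrees remain. For these, $B(d)\le1$, and $|V_\epsilon(t_d)-V_{\epsilon-\eta}(t_d)|\le C\eta$ by (6). The positive values of $W(d)$ among them are bounded away from zero, so enlarging $K_0$ covers them. □

We can now prove the main result.

PROPOSITION 5.3. *Assume (R). There is $K=K(p,\epsilon,c,\phi)$ with the following property. Let a network have degrees at most $\Delta$, where $\Delta\ge2$, and let all its degrees satisfy (NT). For every $1\le m\le\Delta$ there is a collusion-proof, IC system such that*
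$$\pi_i\ \ge\ \Big(1-K\sqrt{\frac{\log\Delta}{m}}\Big)\frac{W(d_i)}{T_i(m)}\qquad\text{for every agent }i.$$

PROOF. If $K\sqrt{\log\Delta/m}\ge1$, the system that never recommends suffices. Otherwise set
$$\rho=\frac1{x-p}\sqrt{\frac{6\log\Delta}m},\qquad \eta=\log\frac{1+\rho}{1-\rho}.$$
For $K$ large enough we have $\rho\le\min\{\frac12,\frac{\eta_0}3\}$, and so $\eta\le3\rho\le\eta_0$. The system has three steps.

1. *Thinning.* Order the distinct neighborhoods uniformly at random. *Keep* a neighborhood if it precedes all those that are $m$-close to it.

2. *Screening.* Independently for each $j$, let $y_j=\theta_j$ with probability $(1+\rho)/2$, and $y_j=1-\theta_j$ otherwise. Give a neighborhood $S$ the score
$$\Lambda(S)=\sum_{j\in S}(y_j-\bar y),\qquad \bar y=\frac{1-\rho}2+\rho\,\frac{p+x}2.$$
A kept neighborhood *wins* if its score is strictly larger than that of every kept rival.

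3. *Testing.* For each winner $S$, compute $\sum_{j\in S}\theta_j$ plus an independent copy of $Z_{\epsilon-\eta}$. Recommend to $i$ if $W(d_i)>0$, the set $N(i)$ is a winner, and its noisy count is at least $t_{d_i}$.

(Privacy): The order does not depend on $\theta$, and $y$ is $\eta$-differentially private. Given the order and $y$, the winners are fixed and pairwise disjoint. Changing one bit therefore changes at most one count, and by one. The joint probability of the order, $y$ and the noisy counts changes by a factor of at most $e^\eta e^{\epsilon-\eta}=e^\epsilon$. The recommendations are a function of these variables.

(Screening rarely fails): Fix $i$ and let $S=N(i)$, $d=d_i$. Condition on an order in which $S$ is kept, on $\theta_i=0$, and on $k_i=k$ for some $k>xd$. Let $S'$ be a kept rival. Two $m$-close sets are never both kept, so $s:=|S\triangle S'|\ge m$. We have
$$\Lambda(S)-\Lambda(S')=\sum_{j\in S\setminus S'}(y_j-\bar y)+\sum_{j\in S'\setminus S}(\bar y-y_j).$$

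The bits on $S\setminus S'$ are a sample without replacement from a population with mean $k/d>x$. The bits on $S'\setminus S$ are independent of these and of one another, with means at most $p$. Since $\mathbb E[y_j\mid\theta_j]=\frac{1-\rho}2+\rho\theta_j$, each of the $s$ summands has mean at least $\rho(x-p)/2$. Each lies in an interval of length one.

Given $\theta$, the moment generating function of the first sum is an exponential, and hence convex, function of $\sum_{j\in S\setminus S'}\theta_j$. Sampling with replacement can only increase the expectation of a convex function of the sample sum [Hoeffding 1963, Theorem 4]. So the usual Hoeffding bound applies:
$$\Pr[\Lambda(S)\le\Lambda(S')]\le\exp\big(-s\rho^2(x-p)^2/2\big)\le\Delta^{-3}.$$
Each member of $S$ lies in at most $\Delta$ neighborhoods, so $S$ has at most $\Delta^2$ rivals. Thus $S$ fails to win with conditional probability at most $1/\Delta$.

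(Welfare): If $W(d)=0$, then $\pi_i=0$ as required. Suppose $W(d)>0$, and condition on $\theta_i=0$ and on $S$ being kept. The agent's expected payoff is
$$V_{\epsilon-\eta}(t_d)-\mathbb E\big[u_d(k_i)F_{\epsilon-\eta}(k_i-t_d)\mathbf 1\{S\text{ does not win}\}\big].$$
Only counts $k_i>xd$ contribute positively to the last expectation, so it is at most $B(d)/\Delta$. The set $S$ is kept with probability $1/T_i(m)$, and otherwise the payoff is zero. By Lemma 5.2,
$$\pi_i\ge\Big(1-3K_0\rho-\frac{K_0}\Delta\Big)\frac{W(d)}{T_i(m)}.$$
Since $2\le\Delta$ and $m\le\Delta$, we have $1/\Delta\le C\sqrt{\log\Delta/m}$. The stated bound follows for $K$ large enough. In particular $\pi_i\ge0$, which gives IC under (NT). □

Screening is cheap because it has a wide margin. When adoption is worthwhile for $i$, the adoption rate is at least $x$ in her neighborhood and is typically about $p$ elsewhere. Very noisy reports detect this gap. Comparing scores cancels the noise on shared friends, which explains why only the symmetric difference matters. The final decision has a margin of only $O(1)$ friends, and it receives almost all of the budget.

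COROLLARY 5.4. *Assume (R). Every agent can simultaneously receive a fraction $1-o(1)$ of $W(d_i)$ from a collusion-proof, IC system:*

*(i) on networks with no 4-cycle, maximum degree $\Delta\ge2$, and minimum degree $\omega(\log\Delta)$;*

*(ii) with high probability on $G(n,q)$, if $nq(1-q)=\omega(\log n)$.*

*On every $d$-regular network, a fraction $(1-o(1))/(2d)$ is attainable as $d\to\infty$.*

PROOF. In each case the degrees tend to infinity, so (NT) holds. In (i), two agents share at most one friend, so we may take $m$ to be the minimum degree.

In (ii), the symmetric difference of two neighborhoods is at least a $\mathrm{Bin}(n-2,2q(1-q))$ variable. Chernoff and union bounds let us take $m=\lfloor nq(1-q)\rfloor$ and $\Delta=n$.

For a regular network take $m=d$. Each set counted by $T_i(d)$ meets $N(i)$ in more than $d/2$ agents. These intersections have total size at most $d^2$, so $T_i(d)\le2d$. □

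We next show that logarithmic separation is not enough. A *pool* is a set of bits $\theta_{a,v}$, arranged in blocks $a=1,\dots,r$, with positions $v\in\mathbb Z_b$ in each block. A *word* $\sigma\in\mathbb Z_b^r$ reads one bit from each block and has count $k_\sigma(\theta)=\sum_a\theta_{a,\sigma_a}$. Put
$$g=\tfrac12(e^{\tau/2}-1)^2,\qquad\gamma=\min\{\lambda_-,1-\lambda\},\qquad\beta=\frac{\gamma g}{4M}.$$

LEMMA 5.5. *Assume (R).*

*(a) For every random $k\in\{0,\dots,d\}$,*
$$\big(\mathbb E\,u_d(k)\big)_+\le\frac Cd\big(\mathbb E\,e^{\tau(k-xd)/2}\big)^2.$$

*(b) There is $b_0=b_0(p,\epsilon,c,\phi)$ such that the following holds for all $b\ge b_0$ and $r\ge1$. If $y$ is an $\epsilon$-differentially private function of a pool of independent Bernoulli($p$) bits, then*
$$b^{-r}\sum_\sigma\mathbb E\Big[\big(\mathbb E[e^{\tau k_\sigma/2}\mid y]\big)^2\Big]\le M^re^{-\beta r}.$$

PROOF. (a) Let $z=k-xd$ and $C'=e^{\tau/2}+2a_2/(a_1\tau)$. Checking the cases $z\le-1$, $-1<z\le0$ and $z>0$ against (2) gives
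$$u_d(k)\le\frac{a_1}d\big(C'e^{\tau z/2}-1\big).$$
Take expectations and use $(s-1)_+\le s^2/4$.

(b) Given $y$, draw $\theta'$ from the posterior independently of $\theta$. Both $\theta$ and $\theta'$ have the prior as their marginal law. The left side equals
$$\mathbb E\prod_{a=1}^r\Big(\frac1b\sum_ve^{\tau(\theta_{a,v}+\theta'_{a,v})/2}\Big).$$
For bits $\xi,\xi'$ we have
$$e^{\tau(\xi+\xi')/2}=\tfrac12(e^{\tau\xi}+e^{\tau\xi'})-g\mathbf 1\{\xi\ne\xi'\}. \tag{7}$$
Let $X$ and $X'$ be the averages of $e^{\tau\theta_{a,v}}$ and $e^{\tau\theta'_{a,v}}$ over the pool. Let $\Gamma$ be the fraction of the pool on which $\theta$ and $\theta'$ disagree. By the AM–GM inequality and $s\le Me^{(s-M)/M}$, the product is at most
$$\Big(\frac{X+X'}2-g\Gamma\Big)^r\le M^r\exp\Big(\frac rM\Big(\frac{X+X'}2-M-g\Gamma\Big)\Big).$$
Two applications of Cauchy–Schwarz bound its expectation by
$$M^r\big(\mathbb E\,e^{2r(X-M)/M}\big)^{1/2}\big(\mathbb E\,e^{-2rg\Gamma/M}\big)^{1/2}.$$

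The variable $X$ averages $rb$ independent terms with mean $M$ and range $e^\tau-1$. By Hoeffding's lemma, the first expectation is at most $\exp\big(r(e^\tau-1)^2/(2M^2b)\big)$.

For the second, fix $(\theta,y)$ and reveal $\theta'$ one bit at a time. By (1), each bit disagrees with $\theta$ with conditional probability at least $\gamma$. Let $s=2g/(Mb)$, which is at most $1$ for large $b$. The second expectation is then at most
$$\big(1-\gamma(1-e^{-s})\big)^{rb}\le e^{-\gamma srb/2}=e^{-4\beta r}.$$
Altogether we obtain $M^r\exp\big(r(e^\tau-1)^2/(4M^2b)-2\beta r\big)$, which proves the claim for large $b$. □

Part (a) also quantifies the weakness of randomized response. Under that system, the pairs $(\theta_j,\theta'_j)$ are independent and each disagrees with probability at least $\gamma$. So (7) gives $R(d)\le\frac Cde^{-\tau xd}(M-g\gamma)^d$. By Lemma 5.2, $R(d)/W(d)$ is exponentially small in $d$.

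PROPOSITION 5.6. *Assume (R). There are $\alpha,\delta>0$ such that, for infinitely many $d$, some $d$-regular network has the following properties. The neighborhoods of any two agents differ in at least $\delta\log d$ agents. Yet every collusion-proof system satisfies*
$$\sum_i\pi_i\le d^{-\alpha}\sum_iW(d_i).$$

PROOF. Fix a prime $b\ge b_0$ and put $\zeta=\min\{\frac12,\frac\beta{2\log b}\}$. For large $r$, let $h=\lceil(1-\zeta)r\rceil$ and $L=b^h$. Then $b^r\le Le^{\beta r/2}$.

(The code): Draw a uniform $h\times r$ matrix over $\mathbb Z_b$. The probability of a zero column or of two equal columns is at most $r^2b^{-h}$. For $\delta_0\le\frac12$, the probability that some nonzero combination of the rows has at most $\delta_0r$ nonzero entries is at most
$$b^{1-\zeta r}e^{r(H_2(\delta_0)+\delta_0\log b)},$$
where $H_2$ is binary entropy. For a small fixed $\delta_0>0$, both bounds tend to zero.

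So there is a linear code $\mathcal C\subseteq\mathbb Z_b^r$ of size $L$ and minimum distance greater than $\delta_0r$, on which all the forms $\sigma_a$ and $\sigma_a-\sigma_{a'}$ with $a\ne a'$ are nonzero.

(The network): There are *ordinary* agents $(s,\sigma)\in\mathbb Z_b\times\mathcal C$ and *pool* agents $[a,v]$, with $1\le a\le r$ and $v\in\mathbb Z_b$. The edges are as follows:

- Ordinary agents with the same $s$ form a clique.
- Pool agents with the same $v$ form a clique.
- Agent $(s,\sigma)$ is joined to $[a,\sigma_a+s]$ for every $a$.

Each pool agent has one ordinary neighbor per codeword. Hence every degree equals $d=L+r-1$, and there are $b(d+1)$ agents. Note that $r=\Theta(\log d)$, and that $L\ge d/2$ for large $r$.

We check separation for each kind of pair.

- Two ordinary agents in the same clique differ in more than $\delta_0r$ pool neighbors.
- Two ordinary agents in different cliques differ in at least $L-1$ neighbors.
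- A pool agent is adjacent to only $L/b$ members of any ordinary clique, so she differs from an ordinary agent in at least $L-1-L/b$ neighbors.
- Two pool agents share at most $L/b$ of their $L$ ordinary neighbors.

All differences are therefore at least $\delta\log d$, for a suitable $\delta>0$.

(The welfare bound): Condition on the bits of all ordinary agents. The output $y=\mathcal A(\theta)$ remains an $\epsilon$-differentially private function of the pool. Fix an ordinary clique $s$, and let $\kappa$ be its number of adopters. If $\kappa=L$, it contributes no welfare. Otherwise, a non-adopter $(s,\sigma)$ has count $\kappa+k_{\sigma+s\mathbf 1}$, and her expected payoff is at most
$$\mathbb E\big(\mathbb E[u_d(\kappa+k_{\sigma+s\mathbf 1})\mid y]\big)_+.$$
Different members of the clique read different words. We bound the clique's total expected payoff in three ranges of $\kappa$.

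- If $\kappa<xd-r$, it is at most $0$.
- If $xd-r\le\kappa\le xd$, it is at most $\frac Cde^{\tau(\kappa-xd)}b^rM^re^{-\beta r}$, by Lemma 5.5.
- If $\kappa>xd$, it is at most $La_2(\kappa+r-xd)/d$, by (2).

Now average over $\kappa\sim\mathrm{Bin}(L,p)$, using (3) and $L+r=d+1$. The middle range has at most $r+1$ values, each contributing at most $Cb^r\omega_de^{-\beta r}$. The upper range contributes at most $CLr\omega_dM^{-r}$. By Lemma 5.2, the clique's welfare is thus at most
$$CLr\big(e^{-\beta r/2}+M^{-r}\big)W(d).$$
Each of the $br$ pool agents has $\pi_i\le W(d)$, by Theorem 3.1. Therefore
$$\frac{\sum_i\pi_i}{b(d+1)W(d)}\le Cr\big(e^{-\beta r/2}+M^{-r}\big)+\frac r{d+1}.$$
Since $r=\Theta(\log d)$, this is at most $d^{-\alpha}$ for some $\alpha>0$ and all large $r$. □

In this network, many agents with similar neighborhoods are near the break-even point at the same time. Serving all of them well would reveal too much about the pool. Together with Corollary 5.4, the proposition shows that the worst-case price of collusion on regular networks is polynomial in $d$. We do not determine its exponent, which lies between $\alpha$ and $1$.

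Our last result removes all restrictions on the network. It needs neither (R) nor (NT).

PROPOSITION 5.7. *For every $d\ge1$ and $\delta>0$, there is a network in which at least a $1-\delta$ fraction of the agents have degree $d$, and no collusion-proof system gives those agents an average $\pi_i$ above $R(d)+\delta$. Thus $R(d)$ is the largest payoff that can be guaranteed to agents of degree $d$ on all networks.*

PROOF. Take a pool of agents with $d$ blocks of size $b$, where $b$ is large. For each word $\sigma\in\mathbb Z_b^d$, add $b$ *readers* whose neighbors are the $d$ pool agents read by $\sigma$. There are $b^{d+1}$ readers, each of degree $d$, and only $db$ other agents. In this proof, constants may depend on $d$.

Condition on the readers' bits, so that $y=\mathcal A(\theta)$ is a private function of the pool. Let
$$v_\sigma=\mathbb E\big(\mathbb E[u_d(k_\sigma)\mid y]\big)_+\in[0,1].$$
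If $n_\sigma$ readers of $\sigma$ are non-adopters, their total expected payoff is at most
$$n_\sigma v_\sigma\le(1-p)bv_\sigma+|n_\sigma-(1-p)b|.$$
Over the readers' bits, the last term has expectation at most $\sqrt b$. It therefore suffices to show that the average of $v_\sigma$ over words is at most $R(d)+o(1)$ as $b\to\infty$, uniformly over private $y$.

(Making the posterior nearly independent): Let $\sigma,\sigma^1,\sigma^2,\dots$ be uniform words, independent of each other and of $(\theta,y)$. Write $\xi_a=\theta_{a,\sigma_a}$. Let $Y_\ell$ consist of $y$, the words $\sigma^1,\dots,\sigma^\ell$, and the bits that these words read. Put $h_a(\ell)=H(\xi_a\mid Y_\ell,\sigma_a)$, where $H$ is Shannon entropy.

Given $(Y_\ell,\sigma)$, consider the relative entropy of the law of $\xi$ from the product of its marginals. Its expectation is
$$\sum_a\big[h_a(\ell)-H(\xi_a\mid Y_\ell,\sigma_a,\sigma_{<a},\xi_{<a})\big]\le\sum_a\big[h_a(\ell)-h_a(\ell+1)\big].$$
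To see the inequality, replace $(\sigma_{<a},\xi_{<a})$ by the first $a-1$ coordinates of $\sigma^{\ell+1}$ and their bits. This leaves the conditional entropy unchanged. Revealing the rest of $\sigma^{\ell+1}$ and its bits can only lower it.

Let $J=\lceil\sqrt b\rceil$. The right side telescopes over $\ell<J$ to at most $d\log2$. So for some $\ell<J$, the expected relative entropy is at most $d/J$. Fix this $\ell$, and let $\mu_a=\Pr[\xi_a=1\mid Y_\ell,\sigma_a]$. Jensen's and Pinsker's inequalities give
$$\mathbb E\,v_\sigma\le\mathbb E\big(\mathbb E[u_d(k_\sigma)\mid Y_\ell,\sigma]\big)_+\le\mathbb E\,U(\mu_1,\dots,\mu_d)_++\sqrt{d/J}.$$

(Comparison with randomized response): Let $\hat\mu_a$ be the point of $[\lambda_-,\lambda]$ nearest to $\mu_a$. By (1), it equals $\mu_a$ unless the bit $(a,\sigma_a)$ has already been read. That event has probability at most $J/b$ given $Y_\ell$. Replacing each $\mu_a$ by $\hat\mu_a$ therefore changes the bound by at most $dJ/b$.

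Given $Y_\ell$, the $\hat\mu_a$ are independent, since each is a function of $\sigma_a$. The function $U_+$ is convex in each argument. Its expectation can only rise if we replace each $\hat\mu_a$ by an independent variable in $\{\lambda_-,\lambda\}$ with the same conditional mean $\bar\mu_a=\mathbb E[\hat\mu_a\mid Y_\ell]$.

This two-point law is at total variation distance $|\bar\mu_a-p|/(\lambda-\lambda_-)$ from the one defining $R(d)$. Finally, $\mathbb E[\mu_a\mid Y_\ell]$ is the posterior mean of the average bit in block $a$, so
$$\mathbb E|\bar\mu_a-p|\le J/b+1/\sqrt b.$$
Combining these estimates gives $\mathbb E\,v_\sigma\le R(d)+O(b^{-1/4})$. The matching guarantee is Proposition 5.1. □
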